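# Faking Interactive Classical Shadows Is as Hard as Approximately Preparing the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fidelity estimation from classical shadows trusts the party who reports the measurement outcomes. We analyze an untrusted party to whom the random Clifford basis is revealed one Pauli generator at a time. For every $n$-qubit pure target, any quantum circuit that earns an expected fidelity estimate of at least $\gamma$ can be converted into a circuit that prepares the target with fidelity $\Omega(\gamma^2)$. The conversion has overhead $\mathrm{poly}(n,1/\gamma)$ and needs no knowledge of the target and no computational assumption. It restarts the given circuit and uses its inverse and complex conjugate. An honest party still uses one copy per run, and the verifier's postprocessing still takes order $2^{n/2}$ steps. A classical circuit that earns the same estimate yields a classical circuit for the amplitudes of the target in a random Clifford basis, with average fidelity $\Omega(\gamma^2)$. If the whole basis is revealed at once, no efficient black-box conversion exists.

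---

A fidelity estimate certifies a remote quantum device only if the data behind it could not have been made up. Suppose that Alice has a target state $|\psi\rangle$ of dimension $d=2^n$, that Bob claims to prepare it, and that they share only a classical channel. Direct fidelity estimation [1], classical shadows [2] and single-qubit certification tests [3] all assume that the reported outcomes come from the prescribed measurements.

Vairogs and Yan [4] point out that Bob may forge his data when the target has a classical representation. This motivates their protocol for generic targets, in which Bob sends a constant number of Clifford shadows and Alice evaluates them with $O(\sqrt d)$ steps of amplitude estimation. Their guarantee concerns an honest Bob, and leaves open whether a hard target makes forgery hard. If Bob picks the bases, it does not, because he can replay a stored record.

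What is needed is a *classical proof of quantum knowledge*: an efficient extractor should recover the state from any device that passes the test. Vidick and Zhang [5] introduced this notion. They gave unconditional protocols for Wiesner states and one-time-padded subspace states, and asked for techniques that reach other states. Protocols for QMA witnesses are known under cryptographic assumptions [5,6].

Here we give an unconditional extraction theorem for every pure state, in the setting where the extractor may restart the device. To our knowledge, none was known for arbitrary states. The test is ordinary Clifford shadow tomography, except that Bob must report each outcome before he learns the next observable. We first recall two tools, then give the protocol and its guarantees. All proofs are in the Supplemental Material (SM).

*Interactive Hashing.*— In the protocol of Naor, Ostrovsky, Venkatesan and Yung [7], a sender answers random parity questions one at a time. By rewinding each round, a reduction can steer him toward a random string of its own choosing. Morimae and Yamakawa [8] built proofs of quantumness from commitments of this kind. Chevalier, Holin and Vu [9] extended the steering to quantum senders. Our questions are Pauli observables, and we steer toward quantum states and stabilizer codes.

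*Quantum Rewinding.*— Watrous [10] showed that a quantum party can be rewound when the probability of the desired event barely depends on its state. We use this idea in the form of oblivious amplitude amplification [11]. It applies because a random Pauli measurement on a large system is almost unbiased.

*Fidelity Estimation Protocol.*— One run has two steps.

**P1:** For $j=1,\dots,n$, Alice sends a Pauli string $P_j$, uniform among those that commute with the previous strings and are independent of them. Bob replies with a sign $b_j$.

**P2:** Let $|s\rangle$ be the state stabilized by all $b_jP_j$. Alice's estimate is $\hat F=(d+1)|\langle s|\psi\rangle|^2-1$.

Bob's *score* for the target $\psi$ is

$$\mathbb E\,\hat F=\langle\psi|\mathcal F|\psi\rangle,\qquad \mathcal F\equiv(d+1)\,\mathbb E\,|s\rangle\langle s|-I .$$

An honest Bob measures the $P_j$ on one copy of his state $\rho$. This is a uniformly random Clifford measurement, so $\mathcal F=\rho$ and his score is the fidelity [2].

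For every Bob, $\hat F$ has second moment $O(1)$ (Lemma 4). Hence $O(\varepsilon^{-2})$ independent runs determine the score to accuracy $\varepsilon$. As in [4], amplitude estimation [12] evaluates the estimates to fixed accuracy with $O(\sqrt d)$ uses of Alice's circuit for $\psi$.

The difficulty in extracting $\psi$ is that Bob can know it in different ways. If he holds it physically, it can be swapped out of his memory, but he cannot be steered to a chosen outcome. If he consults a table, he can be steered, but there is nothing to swap out. He may switch between these behaviors in any round. He may also hold the complex conjugate, an ambiguity familiar from self-testing [13].

Our extractor therefore uses several instances of Bob. From one it takes the projection of the target onto a random stabilizer code. This piece serves as a phase reference with which a second instance, steered toward that code, produces the rest. The second step fails only to the extent that a larger piece could have been taken in the first. A telescoping sum over the rounds turns this alternative into our main result.

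**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Given $\gamma\in(0,1]$ and a quantum circuit of size $\mathsf S$ for Bob, including the preparation of his initial state, one can construct a circuit of size $\mathrm{poly}(n,1/\gamma)\,\mathsf S$ whose output $\omega$ satisfies*

$$\langle\psi|\omega|\psi\rangle\ge c\gamma^2$$

*for every $\psi$ on which Bob's score is at least $\gamma$. The construction uses only controlled calls to Bob's circuits, their inverses and their complex conjugates. In particular, it holds relative to any classical oracle.*

Conversely, preparing a state of fidelity $F$ earns score $F$. Thus earning a constant score and preparing the target with constant fidelity have the same circuit complexity, up to a factor $\mathrm{poly}(n)$ and the values of the constants.

The theorem also covers a Bob who keeps memory across $N$ sequential runs. Apply it to the device that first simulates a uniformly random number of earlier runs. Its score is the expected average of the $N$ estimates.

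The next theorem addresses the concern raised in [4] directly: a classical forger yields an approximate classical representation of the target.

**Theorem 2.** *Suppose a randomized classical circuit of size $\mathsf S$ has score at least $\gamma\in(0,1]$ for $\psi$. Then there is a classical circuit of size $\mathrm{poly}(n,1/\gamma)\,\mathsf S$ that maps a Clifford $C$, a string $x$ and coins $r$ to a number $\varphi_{C,r}(x)$, such that the vector $\varphi_{C,r}=\sum_x\varphi_{C,r}(x)|x\rangle$ satisfies*

$$\mathbb E_{C,r}\,\frac{|\langle\varphi_{C,r}|C|\psi\rangle|^2}{\|\varphi_{C,r}\|^2}\ge c\gamma^2 .$$

*Here $C$ is uniform, $c>0$ is an absolute constant, and $0/0=0$.*

Amplitudes in a random Clifford basis are also the resource behind the state synthesis algorithm of Irani et al. [14]. Finally, letting Alice choose the basis is not enough if she reveals it all at once.

**Theorem 3.** *Let $\psi$ be Haar random. For each Clifford $C$, let $f(C)$ be an independent outcome of measuring $C|\psi\rangle$ in the computational basis. A Bob who receives $C$ in one message and replies $f(C)$ has a score with mean $1$ and variance $2^{-\Omega(n^2)}$. However, any algorithm making $q$ quantum queries to $f$ outputs a state whose expected fidelity with $\psi$ is at most $8(q+1)^3/d$.*

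*Discussion.*— Revealing the basis gradually turns a shadow estimate into evidence about what an untrusted device can prepare. An honest device needs no additional copies, but must keep its state coherent through $n$ rounds.

Three limitations remain. Alice's postprocessing is exponential in $n$. The extracted fidelity $c\gamma^2$ does not approach one when the score does. The extractor also restarts Bob, whereas those of [5] use a single instance, so Theorem 1 does not by itself verify unclonable tokens. It would also be interesting to know how few rounds suffice.

---

# Supplemental Material

Write $\mathcal H=(\mathbb C^2)^{\otimes n}$. Constants in $O(\cdot)$ are absolute, and "polynomial" means polynomial in $n$ and $1/\gamma$. Circuits may use arbitrary one- and two-qubit gates. A bar denotes complex conjugation in the computational basis, and $\|\cdot\|_F$ is the Frobenius norm. We often omit kets.

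## I. Review of Stabilizer Codes and Block Encodings

**Histories.** A *Pauli* is a Hermitian Pauli string with a sign. A *history* $h=(g_1,\dots,g_j)$ is a list of commuting Paulis, no nonempty product of which is $\pm I$. It generates a group $S_h$. The joint $+1$ eigenspace $W_h$ is a *code*, with projector $\Pi_h$. The *level* of $h$ and $W_h$ is $m=n-j$, and we write $D=2^m=\dim W_h$.

Call $g$ *admissible* if $hg$ is a history. A Clifford circuit identifies $W_h$ with $m$ logical qubits, on which a uniform admissible $g$ acts as a uniform nonidentity Pauli. For sums over the $D^2$ unsigned logical strings,

$$\sum_P PAP=D\,\mathrm{Tr}(A)\,I,\qquad \sum_P|\mathrm{Tr}\,PA|^2=D\|A\|_F^2. \tag{1}$$

Unless another law is indicated, $\mathbb E$ is the uniform average over histories or codes of given levels. We write $h\supset R$ if the code $R$ lies in $W_h$. A uniform pair $h\supset R$ can be drawn by choosing $h$ first. It can also be drawn by choosing $R$ first and then taking each next entry of $h$ uniformly from $S_R\setminus S_h$, where $S_R$ is the stabilizer group of $R$. We write $\mathbb E_{g|R}$ for this last average.

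For a code $W$, put $\phi_W=\sqrt{d/\dim W}\,\Pi_W\phi$, and put $\phi_h=\phi_{W_h}$. If $R$ is a uniform subcode of $W_h$ and $L=D/\dim R$, then

$$\mathbb E_R\,L\Pi_R=\Pi_h,\qquad \phi_R=\sqrt L\,\Pi_R\phi_h. \tag{2}$$

**Bob.** Purify Bob's circuit, and let $\sigma\in\mathcal B$ be his initial state. In the Heisenberg picture, each answer is the measurement of a reflection. Let $B_{h,g}=-B_{h,-g}$ be the reflection whose outcome $+1$ extends $h$ by $g$. Put $\sigma_\emptyset=\sigma$ and

$$\sigma_{hg}=\tfrac1{\sqrt2}(I+B_{h,g})\sigma_h,\qquad\text{in parallel with}\qquad \phi_{hg}=\tfrac1{\sqrt2}(I+g)\phi_h .$$

The law $\nu$ of the history in the protocol has density $\|\sigma_h\|^2$ relative to the uniform law.

For pairs, $\nu$ means that $h\sim\nu$ and that $R\subset W_h$ is uniform. Then $R$ is the code reached by a Bob who answers at random after $h$, and it has density $p(R)=\mathbb E_{h\supset R}\|\sigma_h\|^2$.

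A family of operators $A_h$ on $W_h\otimes\mathcal B$, indexed by the histories of one level, defines an operator $[A]$ on $\mathcal H$ by

$$\langle\phi|[A]|\chi\rangle=\mathbb E_h\langle\phi_h\otimes\sigma_h|A_h|\chi_h\otimes\sigma_h\rangle .$$

**Block encodings.** An operator is *realizable* if it is the block of a unitary circuit obtained by starting some ancillas in $|0\rangle$ and projecting some onto $|0\rangle$. The circuit must consist of polynomially many gates and calls to Bob. A family is realized by one circuit controlled on its label.

Realizable operators are contractions. They are closed under adjoints, polynomially long products and efficiently samplable averages. If $A$ is realizable, then so are $I-A^\dagger A$ and, by oblivious amplitude amplification [11], $3A-4AA^\dagger A$.

A positive operator is *preparable* if it is the unnormalized output state of such a circuit upon a heralded success.

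## II. Some Concentration Inequalities

**Lemma 4.** *The following hold for every Bob.*

*(a) For unit $\phi$, level $m$ and $j\in\{1,2,3,4\}$, we have $\mathbb E_\nu\|\phi_h\|^{2j}=1+O(2^{-m/2})$. In particular, $\mathbb E_\nu(\|\phi_h\|^2-1)^2=O(2^{-m/2})$.*

*(b) $\|\mathcal F\|_F=O(1)$.*

*Both statements also hold for the protocol continued from any history, with any state of Bob.*

*Proof.* (a) We have $\|\phi_{hg}\|^2=\|\phi_h\|^2(1\pm a)$, where $a$ is the absolute expectation value of the question in the normalized $\phi_h$. By (1), the average of $a^2$ over questions is $1/(D+1)$. Whichever sign Bob picks, $|(1\pm a)^j-1|\le15a$. So each round multiplies the moment by a factor within $15D^{-1/2}$ of one. These deviations form a geometric series.

(b) Let $H$ be Hermitian and traceless. Put $H_h=(d/D)\Pi_hH\Pi_h$, and let $A_h$ be its traceless part on $W_h$. For $g=\pm P$,

$$\mathrm{Tr}\,H_{hg}-\mathrm{Tr}\,H_h=\mathrm{Tr}\,gA_h,\qquad \|A_{hg}\|_F^2\le\mathrm{Tr}\,[A_h^2+2gA_h^2+PA_hPA_h].$$

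Average over $P\ne I$ using (1). The term $\mathrm{Tr}\,PA_hPA_h$ has nonpositive mean, and $|\mathrm{Tr}\,PA_h^2|$ has mean at most $D^{-1/2}\|A_h\|_F^2$. Hence $\mathbb E_\nu\|A_h\|_F^2=O(\|H\|_F^2)$ at every level.

By (1) again, the trace changes in one round by $O(D^{-1/2}\|H\|_F)$ in expectation. Summing over rounds gives $|\mathbb E_\nu\, d\langle s|H|s\rangle|=O(\|H\|_F)$. This bounds the traceless part of $\mathcal F$, and $\mathrm{Tr}\,\mathcal F=1$. ∎

**Lemma 5.** *Fix $h$ and vectors $v_g$ indexed by the admissible $g$. Let $R\subset W_h$ be uniform, with $L=D/\dim R\ge2$.*

*(a) $\mathbb E_R\|\mathbb E_{g|R}v_g-\mathbb E_gv_g\|^2=O(1/L)\,\mathbb E_g\|v_g\|^2$.*

*(b) If $v_g\in W_{hg}$ and $\mathbb E_gv_g=0$, then $\mathbb E_R\,L\|\Pi_R\mathbb E_{g|R}v_g\|^2=O(1/L)\,\mathbb E_g\|v_g\|^2$.*

*Proof.* By averaging over cosets of $S_h$, we may assume that $v_g$ depends only on the logical Pauli. We may also assume $\mathbb E_gv_g=0$.

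Expand the squared norm using two independent draws $g,g'$ given $R$. They coincide with probability $1/(L-1)$. Otherwise $D\ge L\ge4$, and they form a uniform pair of distinct commuting nonidentity strings with independent signs.

For such pairs put $w_P=(v_P+v_{-P})/2$, so that $\sum_Pw_P=0$. The indicator that $P$ and $Q$ commute is $(1+\epsilon_{PQ})/2$, where $\epsilon$ is a submatrix of a Hadamard matrix of order $D^2$. Thus $\|\epsilon\|\le D$. Removing the diagonal and dividing by the number of pairs gives

$$|\mathbb E\langle v_g|v_{g'}\rangle|\le\frac{(D/2+1)\sum_P\|w_P\|^2}{(D^2-1)(D^2/2-2)}\le\frac{\mathbb E_g\|v_g\|^2}{D-2}.$$

This proves (a). For (b), the conditional mean of $L\Pi_R$ is $2\Pi_{hg}$ in the first case and $4\Pi_{hg}\Pi_{hg'}$ in the second. These projectors fix the adjacent vectors, so the same estimate applies. ∎

The next lemma says that averaging vectors attached to codes leaves essentially the restrictions of one global vector.

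**Lemma 6.** *For each code $W$ of level $m$, let $f_W\in W$ have norm at most one. Put $v=\mathbb E_W\sqrt{d/2^m}\,f_W$. For codes $R$ of dimension $2^m/M$, put $y_R=\sqrt M\,\Pi_R\mathbb E_{W\supset R}f_W$. Then $\|v\|\le1$ and $\mathbb E_R\|y_R-v_R\|^2=O(1/M)$.*

*Proof.* Put $f_h=f_{W_h}$ at level $m$, and $f_h=\sqrt2\,\mathbb E_gf_{hg}$ at higher levels. This recursion is the adjoint of the isometry $u\mapsto(\sqrt2\,\Pi_{hg}u)_g$, where families carry the mean-square norm. Hence $\|f_h\|\le1$, and $f_\emptyset=v$.

Let $L_i=2^i/\dim R$ and $y^{(i)}_R=\sqrt{L_i}\,\Pi_R\mathbb E_{h\supset R}f_h$, with $h$ of level $i$. Then $y^{(m)}_R=y_R$, $y^{(n)}_R=v_R$, and

$$y_R^{(i-1)}-y_R^{(i)}=\mathbb E_{h\supset R}\sqrt{L_i/2}\;\Pi_R\,\mathbb E_{g|R}\big(f_{hg}-\sqrt2\,\Pi_{hg}f_h\big).$$

The vector in parentheses lies in $W_{hg}$ and has mean zero over all admissible $g$. By Jensen's inequality and Lemma 5(b), the difference has root mean square $O(L_i^{-1/2})$. Sum over $i>m$. ∎

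## III. Rewinding the Protocol

We store a family $(v_g)_g$ as a superposition over its label, normalized to have squared norm $\mathbb E\|v_g\|^2$. An *ideal steering step* from $h$ is

$$\tilde V:\ v\mapsto\big(\tfrac12(I+g)\otimes(I+B_{h,g})\,v\big)_g .$$

It sends $\phi_h\otimes\sigma_h$ to $(\phi_{hg}\otimes\sigma_{hg})_g$. We use three variants.

- In *free steering*, $g$ ranges over all admissible Paulis.
- In *steering toward a code $R$*, it ranges over $S_R\setminus S_h$.
- In *steering Bob alone toward $R$*, it has that same range, and the operator is $(I+B_{h,g})/\sqrt2$.

In each variant $\tilde V/2$ is realizable. Write $\tilde V^\dagger\tilde V=I+G$. Oblivious amplitude amplification then realizes the *actual step*

$$V=\tilde V(I-G/2),\qquad\text{which satisfies}\qquad \|(V-\tilde V)v\|\le\|Gv\|. \tag{3}$$

We also write $\tilde V$ and $V$ for compositions of free steps. We write $V_R$ and $J_R$ for compositions of actual steps of the second and third variants, starting from the empty history.

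**Lemma 7.** *(a) For free steering from any $h$ to level $k$, and any unit product vector $v\in W_h\otimes\mathcal B$,*

$$\|\tilde Vv\|=O(1),\qquad\|(V-\tilde V)v\|=O(2^{-k/2}).$$

*(b) Steer to level $m$ toward a uniform code $R$ of dimension $2^m/L$. For unit $\phi$, write*

$$V_R(\phi\otimes\sigma)=(\phi_h\otimes\sigma_h+e_{h,R})_{h\supset R},\qquad J_R\sigma=(\sigma_h+e'_{h,R})_{h\supset R}.$$

*Then $\mathbb E\|e_{h,R}\|^2$ and $\mathbb E\|e'_{h,R}\|^2$ are $O(1/L)$.*

*Proof.* Every component of an ideally steered vector is a product vector. The total norm is $O(1)$ by Lemma 4(a).

Replace ideal steps by actual ones, starting from the last. Actual steps are contractions. By (3), the total error is therefore at most the sum over levels of the root mean square of $G$ applied to the ideal components.

In free steering, the terms odd in $g$ cancel, so $G=\mathbb E_g\,g\otimes B_{h,g}$. For unit vectors $u$, $\phi$ and $\alpha$, the Cauchy–Schwarz inequality and (1) give

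$$|\langle u|G|\phi\otimes\alpha\rangle|^2\le\big\langle u\big|\,\mathbb E_g\,g|\phi\rangle\langle\phi|g\otimes I\,\big|u\big\rangle\le2/D.$$

Summing $\sqrt{2/D}$ over levels proves (a).

In the other two variants, $G$ is the average $\mathbb E_{g|R}$ of $g+B_{h,g}+g\otimes B_{h,g}$ or of $B_{h,g}$. Lemma 5(a) and the last display give $\mathbb E_R\|Gv\|^2=O(\dim R/D)\|v\|^2$ for product $v$. Summing the square roots proves (b). ∎

Fix a level $k$ with $K=2^k$ polynomial, and put $\Lambda=8K^2$. Call a family of Hermitian operators $Y_h$ of level $k$ *regular* if the following hold.

1. The partial trace of $Y_h$ over $W_h$ is zero.
2. $\|Y_h\|=O(K^{2/3})$, and $\|Y_hv\|=O(K^{1/3})$ for unit product vectors $v$.
3. $Y/\Lambda$ is realizable.

The *mirror* of Bob has initial state $\sigma$ and reflections $B_{\bar h,\bar g}$. Since $\bar g=\pm g$, the mirror only relabels answers. The next lemma separates the part of the score that may come from holding a conjugate state.

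**Lemma 8.** *There are regular families $Y$ for Bob and $Y'$ for his mirror such that*

$$\big\|\mathcal F-[Y]-\overline{[Y']}\big\|=O(K^{-1/2}),$$

*where $[Y']$ is formed with the mirror's vectors.*

*Proof.* Let $Z=Z_h$ be $\tilde V^\dagger\tilde V$ for free steering from $h$ to level zero. Explicitly,

$$Z=K\,\mathbb E\sum_s|s\rangle\langle s|\otimes E_s ,$$

where the average is over the remaining questions and $(E_s)$ is the POVM of Bob's remaining answers. Thus $0\preceq Z\preceq K$. The operator $Z/K$ describes the event that measuring $W_h$ reproduces Bob's answers, so $Z/K$ and $I-Z/K$ are realizable.

We have $\mathcal F=(1+1/d)[Z]-I$. Lemma 4(a) gives $\|[Z]\|=O(1)$ and $\|[I]-I\|=O(K^{-1/2})$. Hence

$$\|\mathcal F-[Z-I]\|=O(K^{-1/2}). \tag{4}$$

Expand $Z=\sum_PP\otimes Z_P$ in logical strings. Then $Z_I=I$. For $P\neq I$ we have $\|Z_P\|\le1/(K+1)$, which is the probability that the questions generate $\pm P$. So the partial traces of $Z^2$ and $(Z-I)^2$ over $W_h$ have norm at most $2K$.

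Let $\kappa=\lceil K^{1/3}\rceil$. Split $Z-I=Y_1+Y_2$, where

$$Y_1=(Z-I)(I-Z/K)^\kappa,\qquad Y_2=(Z-I)\,\Theta\,Z,\qquad \Theta=\frac1K\sum_{i=0}^{\kappa-1}(I-Z/K)^i .$$

We have $\|Y_1\|\le1+K/\kappa$ and $Y_1^2\preceq(1+K/\kappa)(Z+I)$. Also $\langle v|Z|v\rangle=O(1)$ on unit product vectors, by Lemma 7(a). So $Y_1$ has property 2.

Let $\mathrm{pt}$ denote transposition on the first tensor factor. For block matrices $A$, $\Theta$ and $A'$,

$$\langle u|(A\Theta A')^{\rm pt}|v\rangle=\sum_{i,l}\Big\langle\sum_j|j\rangle A_{ij}^\dagger u_l\,\Big|\,\Theta\,\Big|\sum_j|j\rangle A'_{jl}v_i\Big\rangle .$$

The Cauchy–Schwarz inequality gives

$$\|(A\Theta A')^{\rm pt}\|\le\|\Theta\|\,\|\mathrm{Tr}_{W_h}AA^\dagger\|^{1/2}\,\|\mathrm{Tr}_{W_h}A'^\dagger A'\|^{1/2}.$$

Since $\|\Theta\|\le\kappa/K$, we obtain $\|Y_2^{\rm pt}\|\le2\kappa$.

Now move the term $I\otimes\mathrm{Tr}_{W_h}Y_2/K$, which has norm at most $2\kappa$, from $Y_2$ to $Y_1$. Both partial traces then vanish. Set $Y_h=Y_1$ and $Y'_{\bar h}=Y_2^{\rm pt}$. Both have properties 1 and 2, and $\overline{[Y']}=[Y_2]$.

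For property 3, removing the partial trace is the map $A\mapsto A-K^{-2}\sum_PPAP$. Up to Clifford encodings, partial transposition is $A\mapsto K^{-1}\sum_P\pm PAP$, with a minus sign when $P$ has an odd number of $Y$ factors. The total normalization is at most $4K(K+1)\le\Lambda$. ∎

Fix a regular family $Y$. For $h$ of level $m\ge k$, use free steering from $h$ to level $k$ to define

$$X_h=V^\dagger YV,\qquad\tilde X_h=\tilde V^\dagger Y\tilde V.$$

Then $X/\Lambda$ is realizable and $[\tilde X]=[Y]$.

**Lemma 9.** *For unit product vectors $u,v\in W_h\otimes\mathcal B$, we have $|\langle u|X_h-\tilde X_h|v\rangle|=O(K^{-1/6})$. Consequently $\|[X]-[Y]\|=O(K^{-1/6})$. Moreover, every coefficient in the expansion $\tilde X_h=\sum_QQ\otimes\tilde X_Q$ has norm at most $\Lambda K/D$.*

*Proof.* Substitute $V=\tilde V+(V-\tilde V)$, and use Lemma 7(a) and property 2. The two cross terms are $O(K^{1/3}K^{-1/2})$, and the remaining error term is $O(K^{2/3}K^{-1})$. Averaging with Lemma 4(a) gives the second claim.

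Let $\mathcal A_{h'}$ be the product of Bob's projectors leading from $h$ to a history $h'$ of level $k$. Then

$$\tilde X_Q=\mathbb E_{\rm questions}\sum_{\rm answers}\mathcal A_{h'}^\dagger\,K^{-1}\mathrm{Tr}_{W_h}[QY_{h'}]\,\mathcal A_{h'},\qquad\sum_{\rm answers}\mathcal A_{h'}^\dagger\mathcal A_{h'}=I .$$

The sum over answers has norm at most $\Lambda$. It vanishes if $Q=I$ or if $Q$ anticommutes with a question. A nonidentity $Q$ commutes with all the questions with probability $(DK-1)/(D^2-1)\le K/D$. ∎

## IV. State Extraction Protocol

**Taking a piece of the state.** Let $\Phi_h$ purify the maximally mixed state on $W_h$. Define the realizable map $\mathcal E_h\alpha=\Lambda^{-1}X_h(\Phi_h\otimes\alpha)$. Let $\rho_h$ be the reduced operator of $\mathcal E_h\sigma_h$ on $W_h$, so that $\mathrm{Tr}\,\rho_h\le\|\sigma_h\|^2$. For level $m$, define $\Sigma_m\succeq0$ by

$$\langle\phi|\Sigma_m|\chi\rangle=\mathbb E_h\langle\phi_h|\rho_h|\chi_h\rangle .$$

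The quantity $\langle\phi|\Sigma_m|\phi\rangle$ measures how well a piece of $\phi$ can be taken from Bob at level $m$.

We have $\Sigma_m=[\mathcal E^\dagger\,\mathrm{SWAP}\,\mathcal E]$, where the swap exchanges the input register with the register holding $\rho_h$. Replacing ideal by actual steering in this expression gives, by Lemma 7(a), a realizable Hermitian $\Sigma_m'$ with

$$\|\Sigma'_m-\Sigma_m\|=O(2^{-m/2}). \tag{5}$$

At the top level, $\Sigma_n'=\Sigma_n=\rho_\emptyset$ is preparable.

**Completing a piece.** Fix a power of two $L\ge K$ and a level $m$ with $D\ge L^4$. For a code $R$ of dimension $D/L$, steer to level $m$ and define $T_R:R\to\mathcal H$ by

$$\langle\phi|T_R|r\rangle=\Lambda^{-1}\big\langle V_R(\phi\otimes\sigma)\,\big|\,X\,\big|\,r\otimes J_R\sigma\big\rangle .$$

This map is realizable: prepare $\sigma$, apply $J_R$, $X/\Lambda$ and $V_R^\dagger$ in turn, and project onto $\sigma$. Put

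$$\Gamma_m\chi=\Lambda\sqrt L\;\mathbb E_R\,T_R\chi_R,\qquad\text{so that}\qquad\|\Gamma_m\|\le\Lambda\sqrt L.$$

The next lemma is the central step. It shows that $\Gamma_m$ reproduces $[Y]$, except in directions that can already be taken from Bob at level $m$.

**Lemma 10.** *For $\|\phi\|,\|\chi\|\le1$,*

$$|\langle\phi|\Gamma_m-[Y]|\chi\rangle|=O\big(\Lambda\langle\phi|\Sigma_m|\phi\rangle^{1/2}+K^{-1/6}+\Lambda L^{-1/2}\big).$$

*Proof.* We may take $\phi$ and $\chi$ to be unit vectors. In the notation of Lemma 7(b),

$$\langle\phi|\Gamma_m|\chi\rangle=\sqrt L\;\mathbb E_{h,R}\big\langle\phi_h\otimes\sigma_h+e\,\big|X_h\big|\,\chi_R\otimes(\sigma_h+e')\big\rangle .$$

By (2), the term without $e$ or $e'$ equals $\langle\phi|[X]|\chi\rangle$. Lemma 9 compares it with $[Y]$.

*Terms containing $e'$.* Put $x=\|\chi_R\|^2$. We have $x\le2+(x-1)^2$. Since $J_R$ is a contraction, we also have $\mathbb E_{h\supset R}\|e'\|^2\le2+2p(R)$. Apply Lemma 7(b), and apply Lemma 4(a) both to $\nu$ and to the uniform law. This gives

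$$\mathbb E\|\chi_R\otimes e'\|^2=O\big(1/L+\sqrt{L/D}\big)=O(1/L).$$

On the other side, $\mathbb E\,L\|\Pi_RX_h(\phi_h\otimes\sigma_h)\|^2$ and $\mathbb E\,L\|X_he\|^2$ are both $O(\Lambda^2)$. So these terms are $O(\Lambda L^{-1/2})$.

*The remaining term.* It is

$$a=L\,\mathbb E\langle e|X_h|\Pi_R\chi_h\otimes\sigma_h\rangle.$$

The group $S_R$ splits $W_h$ into $L$ joint eigenspaces, with projectors $\Pi_1,\dots,\Pi_L$. The map $V_R$ acts on $\mathcal H$ only through elements of $S_R$. Hence

$$e=\sum_i\Pi_i\phi_h\otimes\beta_i,$$

where the vectors $\beta_i$ depend on $(h,R)$ but not on $\phi$. As $\phi$ runs over an orthonormal basis, $\|\Pi_i\phi_h\|^2$ has mean $1/L$. Averaging Lemma 7(b) over such a basis therefore gives $\mathbb E\sum_i\|\beta_i\|^2=O(1)$.

Define

$$\mathcal N(A,A')=\big\|(\langle A\phi_h|\otimes I)\,X_h\,(A'\chi_h\otimes\sigma_h)\big\|^2.$$

Let $\mathcal S$ be the set of $L$ unsigned logical strings in $S_R$. Given $h$ and $\mathcal S$, the code $R$ is uniform among the $L$ eigenspaces. The Cauchy–Schwarz inequality and Parseval's identity give

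$$|a|^2=O(L)\,\mathbb E\sum_{i,j}\mathcal N(\Pi_i,\Pi_j)=O(1/L)\,\mathbb E\sum_{P,Q\in\mathcal S}\mathcal N(P,Q).$$

Put $w=\|\phi_h\|^2\|\chi_h\|^2\|\sigma_h\|^2$, so that $\mathbb E\,w=O(1)$ by Lemma 4(a). There are four kinds of terms.

1. The term $P=Q=I$ is at most $\Lambda^2w$.

2. There are $L-1$ terms with $P=I\ne Q$. By (1), averaging over $Q$ bounds each by $2\Lambda^2\|\chi_h\|^2\langle\phi_h|\rho_h|\phi_h\rangle$. By Lemma 4(a), the mean of this over $h$ is at most $2\Lambda^2\big(\langle\phi|\Sigma_m|\phi\rangle+O(D^{-1/4})\big)$.

3. There are $L-1$ terms with $P=Q\neq I$. With $\tilde X_h$ in place of $X_h$, the average over all strings $P$ is $\sum_{Q'}|\langle\phi_h|Q'|\chi_h\rangle|^2\|\tilde X_{Q'}\sigma_h\|^2\le\Lambda^2K^2w/D$. By Lemma 9, each term for $X_h$ therefore has mean $O(K^{-1/3}+\Lambda^2K^2/D)$.

4. There are fewer than $L^2$ terms with $P\notin\{I,Q\}$. Given $Q$, the string $P$ is uniform on a set of at least $D^2/4$ strings. By (1), each term has mean $O(\Lambda^2/D)$.

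Since $D\ge L^4$ and $L\ge K$, the total is

$$|a|^2=O\big(\Lambda^2\langle\phi|\Sigma_m|\phi\rangle+K^{-1/3}+\Lambda^2/L\big).\qquad∎$$

We now feed the piece taken from one instance of Bob into the completion map of another.

**Lemma 11.** *Let $M\ge2$ be a power of two, let $2^m\ge\max(L^4,LM)$, and let $m'\in\{m,m+1\}$ with $m'\le n$. There is a preparable $\tau_{m,m'}$ such that, for all $\|\phi\|,\|\xi\|\le1$,*

$$|\langle\phi|\Gamma_{m'}\Sigma_m|\xi\rangle|=O(\Lambda\sqrt L)\Big(\sqrt{M\langle\phi|\tau_{m,m'}|\phi\rangle}+M^{-1/4}\Big).$$

*Proof.* Let $T_W$ be the completion maps for level $m'$, so that $\dim W=2^{m'}/L$. For codes $R$ of dimension $2^{m'}/(LM)$, put

$$T'_R=\mathbb E_{W\supset R}T_W\Pi_R,\qquad L_1=2^m/\dim R\ge M.$$

The preparation has four steps. Run Bob to level $m$. Apply $\mathcal E_h$. Measure further random admissible strings on the output until it lies in a code $R$ of the stated dimension. Apply $T_R'$. The result is

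$$\tau_{m,m'}=\mathbb E_{h,R}\,L_1T'_R\,\rho_h\,T_R'^\dagger .$$

Apply Lemma 6 to $f_W=T_W^\dagger\phi$. In its notation, $v=\Gamma_{m'}^\dagger\phi/(\Lambda\sqrt L)$ and $y_R=\sqrt M\,T_R'^\dagger\phi$. By (2),

$$\langle v|\Sigma_m|\xi\rangle=\mathbb E_\nu\langle v_R|u\rangle,\qquad u=\sqrt{L_1}\,\Pi_R\rho_h\xi_h/\|\sigma_h\|^2 .$$

Here $\mathbb E_\nu\|u\|^2\le\mathbb E_\nu\|\xi_h\|^2=O(1)$. We split the expectation according to the density $p(R)$.

Steering Bob alone toward $R$ gives $\sqrt{p(R)}\le1+(\mathbb E_{h\supset R}\|e'\|^2)^{1/2}$. By Lemma 7(b), it follows that

$$\nu(p>4)\le4\,\mathbb E\|e'\|^2=O(1/L_1).$$

Also $\mathbb E_\nu\|v_R\|^4=O(1)$ by Lemma 4(a). By Hölder's inequality, the event $p>4$ contributes $O(M^{-1/4})$.

On the event $p\le4$, Lemma 6 lets us replace $v_R$ by $y_R$ at a cost of $O(M^{-1/2})$. Finally, the Cauchy–Schwarz inequality gives

$$\big(\mathbb E_\nu|\langle y_R|u\rangle|\big)^2\le\mathbb E\,L_1\langle y_R|\rho_h|y_R\rangle\cdot\mathbb E_\nu\|\xi_h\|^2=O\big(M\langle\phi|\tau_{m,m'}|\phi\rangle\big).\qquad∎$$

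**Proposition 12.** *There are operators $\tau_1,\tau_2$, preparable without conjugating Bob's gates, and an inverse polynomial $\eta$, such that every unit $\psi$ with $\langle\psi|\mathcal F|\psi\rangle\ge\gamma/2$ satisfies*

$$\langle\psi|\tau_1|\psi\rangle+\langle\bar\psi|\tau_2|\bar\psi\rangle\ge2\eta .$$

*Proof.* Let $\varepsilon=c_0\gamma/n$ for a small absolute constant $c_0$. Choose, in order, the least powers of two satisfying

$$K\ge\varepsilon^{-6},\quad L\ge(\Lambda/\varepsilon)^2,\quad t\ge(\Lambda/\varepsilon)^4,\quad M\ge(t\Lambda\sqrt L/\varepsilon)^4,\quad 2^{m_0}\ge M^2 .$$

All are polynomial, and Lemmas 10 and 11 apply at every level $m\ge m_0$. If $m_0\ge n$, the maximally mixed state suffices. Assume that $m_0<n$.

By Lemma 8, either $\langle\psi|[Y]|\psi\rangle\ge\gamma/8$ or $\langle\bar\psi|[Y']|\bar\psi\rangle\ge\gamma/8$. We construct $\tau_1$ for the first case. The same construction applied to the mirror gives $\tau_2$.

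For $m_0\le m\le n$, define realizable filters and filtered vectors by

$$N_m=(I-\Sigma_m'^2)^t,\qquad U_m=N_mN_{m+1}\cdots N_n,\qquad\psi_m=U_m\psi .$$

Since $|x|(1-x^2)^t\le t^{-1/2}$ on $[-1,1]$, equation (5) gives $\langle\psi_m|\Sigma_m|\psi_m\rangle=O(t^{-1/2})$. Lemma 10 therefore yields

$$\big|\langle\psi_m|\Gamma_m-[Y]|\chi\rangle\big|=O(\varepsilon)\qquad\text{whenever }\|\chi\|\le1. \tag{6}$$

Let $\tau_0=\mathbb E_RT_RT_R^\dagger/\dim R$, using the completion maps for level $m_0$. Let $\tau_1$ be the uniform mixture of the $O(n)$ preparable operators

$$\Sigma_n,\qquad U_{m_0}^\dagger\tau_0U_{m_0},\qquad U_{m'}^\dagger\tau_{m,m'}U_{m'}\quad(m_0\le m<n,\ m'\in\{m,m+1\}).$$

None of them depends on $\psi$. Let $\zeta$ be the largest of their expectation values in $\psi$, and put $a_m=\langle\psi_m|[Y]|\psi_m\rangle$. We bound $\langle\psi|[Y]|\psi\rangle$ by telescoping through the $a_m$.

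*Top level.* We have $\|\psi-\psi_n\|\le t\|\Sigma_n\psi\|\le t\sqrt\zeta$. Hence

$$|\langle\psi|[Y]|\psi\rangle-a_n|=O(t\Lambda\sqrt\zeta).$$

*Intermediate levels.* Put $\chi=\psi_{m+1}-\psi_m=(I-N_m)\psi_{m+1}$. Then $\|\chi\|\le1$, and $\chi=\Sigma'_m\xi$ for a vector $\xi$ with $\|\xi\|\le t$. Since $[Y]$ is Hermitian,

$$a_{m+1}-a_m=\mathrm{Re}\sum_{m'\in\{m,m+1\}}\langle\psi_{m'}|[Y]|\chi\rangle .$$

By (5) and (6), each summand is within $O(\varepsilon)$ of $\langle\psi_{m'}|\Gamma_{m'}\Sigma_m|\xi\rangle$. Lemma 11 gives

$$|a_{m+1}-a_m|=O\big(\varepsilon+t\Lambda\sqrt{LM\zeta}\big).$$

*Bottom level.* By (6) and the Cauchy–Schwarz inequality,

$$|a_{m_0}|\le O(\varepsilon)+\Lambda\sqrt L\,\big(\mathbb E_R\|T_R^\dagger\psi_{m_0}\|^2\big)^{1/2}\le O(\varepsilon)+\Lambda\sqrt{2^{m_0}\zeta}.$$

Adding these bounds gives

$$\gamma/8\le O(n\varepsilon)+\mathrm{poly}(n,1/\gamma)\sqrt\zeta.$$

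For $c_0$ small enough, $\zeta$ is at least an inverse polynomial, and so is $\langle\psi|\tau_1|\psi\rangle$. ∎

It remains to raise the fidelity from an inverse polynomial to $\Omega(\gamma^2)$.

*Proof of Theorem 1.* We now allow conjugated gates, so $\tau=(\tau_1+\bar\tau_2)/2$ is preparable. Put

$$A=(\mathcal F-\gamma/2)_+,\qquad H=A\tau A,\qquad\delta=\eta\gamma^2/8,\qquad\Xi=A(H+\delta)^{-1/2}A .$$

Every unit vector in the range of $A$ has score at least $\gamma/2$. So Proposition 12 gives $H\succeq\eta A^2$. We have $\Xi\tau\Xi=AH(H+\delta)^{-1}A$, and the function $x/(x+\delta)$ is operator monotone. Therefore

$$A^2-\gamma^2/8\ \preceq\ \Xi\tau\Xi\ \preceq\ A^2 .$$

By Lemma 4(b), $\mathrm{Tr}\,\Xi\tau\Xi\le\|\mathcal F\|_F^2=O(1)$. If $\psi$ has score at least $\gamma$, then $\langle\psi|A^2|\psi\rangle\ge\gamma^2/4$, and so $\langle\psi|\Xi\tau\Xi|\psi\rangle\ge\gamma^2/8$. After normalization, the fidelity is $\Omega(\gamma^2)$.

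To implement $\Xi$, call an operator *available* if it can be approximated in norm, to any inverse polynomial accuracy, by a polynomial multiple of a realizable operator. The operator $\tau$ is realizable by the swap construction used for $\Sigma_m$. The operator $\mathcal F$ is available by Lemmas 8 and 9 at level $n$, with $K$ large enough. If the required $K$ exceeds $d$, then $d$ is polynomial, and we realize $\mathcal F/(d+2)$ directly by running Bob.

The operations $x\mapsto(x-\gamma/2)_+$ and, on positive operators, $x\mapsto(x+\delta)^{-1/2}$ preserve availability, for two reasons.

- Both are Hölder continuous in operator norm, with polynomial constants. This follows from $|x|=\sqrt{x^2}$, the inequality $\|\sqrt a-\sqrt b\|\le\|a-b\|^{1/2}$, and the resolvent identity.
- Both are Lipschitz as scalar functions, with polynomial constants, so polynomials of polynomial degree approximate them. A real polynomial of degree $q$, bounded by $1/2$ on $[-1,1]$, can be applied to a block-encoded Hermitian operator with $O(q)$ uses of the encoding [15, Theorem 56].

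Hence $\Xi$ is available. Prepare $\tau$ and apply the block encoding of a sufficiently accurate approximation to $\Xi$. If any state has score at least $\gamma$, this succeeds with inverse polynomial probability. Polynomially many attempts then succeed with probability at least $1/2$, and we output the first success. ∎

A weaker conclusion holds when Bob's initial state has no known circuit.

**Corollary 13.** *Suppose Bob's pure initial state is supplied only as copies, and his answering circuits only as black boxes with controls and inverses. Polynomially many copies and calls suffice to produce a state $\omega$ such that $\langle\psi|\omega|\psi\rangle+\langle\bar\psi|\omega|\bar\psi\rangle\ge1/\mathrm{poly}(n,1/\gamma)$ for every $\psi$ with score at least $\gamma$.*

*Proof.* Proposition 12 uses the circuit for $\sigma$ only to initialize registers in $\sigma$ and to test coherently whether a register is in that state. A controlled reflection about $\sigma$ can be implemented to diamond-norm error $\delta$ with $O(1/\delta)$ copies [16]. Take $\delta$ to be a small enough inverse polynomial. ∎

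## V. Classical Forgers

*Proof of Theorem 2.* Fix Bob's coins so that his score is at least $\gamma$. Then $B_{h,g}=\pm1$. Let $K=2^k$ be a sufficiently large polynomial in $1/\gamma$. If $K>d$, we can store $\psi$ in the circuit, so assume $K\le d$.

The operator $H_h=Z_h-I$ from Lemma 8 is now a traceless matrix on $W_h$. By Lemma 4(b), $\|H_h\|_F=O(1)$. For $x\ne0$, let $u=C^\dagger|x\rangle$ and $u'=C^\dagger|0\rangle$, and let $R$ be the code that they span.

The circuit outputs zero for $x=0$. Otherwise it does the following.

1. It builds a history $h\supset R$ of level $k$. In each round it draws $g\in S_R\setminus S_h$ until $B_{h,g}=1$. It outputs zero if a round has $N=O(\log(nK))$ failures.
2. It computes an unbiased estimate $a$ of $K\langle u|H_h|u'\rangle$ with variance at most one. To do so, it averages $K^2\langle u|s\rangle\langle s|u'\rangle$ over $K^4$ continuations of the protocol from $h$. Each term is a multiple of a matrix entry of a stabilizer projector, so it is efficiently computable.
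3. It outputs $\varphi(x)=a$ if $|a|\le K^{1/10}$, and zero otherwise.

First consider an ideal experiment, in which $h\sim\nu$ and $(C,x)$ is uniform subject to $R\subset W_h$. Put

$$w=d\langle u|\psi\rangle\langle\psi|u'\rangle,\qquad z=d|\langle u'|\psi\rangle|^2.$$

The logical Clifford group is a unitary 2-design. Together with (4), this gives

$$\mathbb E\,\bar wa=\frac{K^2}{K^2-1}\,\mathbb E_\nu\langle\psi_h|H_h|\psi_h\rangle\ge\gamma-O(K^{-1/2}).$$

Given $C$ and $h$, the vector $u$ is uniform among $K-1$ orthonormal vectors. So the conditional mean of $|a|^2$ is at most $1+2K\langle u'|H_h^2|u'\rangle$. The 2-design property then gives $\mathbb E(1+z)|a|^2=O(1)$.

Lemma 4(a) gives $\mathbb E|w|^4=O(1)$ and $\mathbb Ez^4=O(1)$. By Hölder's inequality, the truncation in step 3 changes $\mathbb E\,\bar wa$ by $O(K^{-1/20})$.

We now compare this with the real experiment, in which $C$ and $x\neq0$ are uniform. Put $G=\mathbb E_{g|R}B_{h,g}$. An ideal step weights $g$ by $1+B_{h,g}$, whereas rejection sampling weights it by $(1+B_{h,g})/(1+G)$. Including the cutoff, the two steps differ in $\ell_1$ norm by at most $3|G|+(3/4)^N$. Summing over levels with Lemma 5(a), the experiments differ by $O(K^{-1/2})$ in total variation.

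The moment bounds on $w$ and $z$ hold in both experiments, and $|\varphi(x)|\le K^{1/10}$. By the Cauchy–Schwarz inequality, the real experiment therefore satisfies

$$\mathrm{Re}\,\mathbb E\,\bar w\varphi(x)\ge\gamma-O(K^{-1/20})\ge\gamma/2,\qquad\mathbb E\,z|\varphi(x)|^2=O(1).$$

For fixed $C$ and $r$,

$$\big|\mathbb E_{x\ne0}\,\bar w\varphi(x)\big|\le2\sqrt{z\|\varphi\|^2/d}\;\cdot\frac{|\langle\varphi|C|\psi\rangle|}{\|\varphi\|}.$$

Averaging over $C$ and $r$ and applying the Cauchy–Schwarz inequality proves the theorem. ∎

## VI. The Protocol without Interaction

*Proof of Theorem 3.* Given $\psi$, the score is an average of $2^{\Theta(n^2)}$ independent terms, one for each Clifford. Its mean is one, and the average variance of the terms is $O(1)$ [2]. This proves the first claim.

For the second claim we use Zhandry's compressed oracle [17]. Purify $f$ by storing $C\psi$ in a cell labeled $C$, and add an empty symbol $\bot$ to each cell. Change basis by the reflection that exchanges $\bot$ and $C\psi$. All cells now start empty. A query applies this reflection to the queried cell, adds the cell's content to the answer register, and reflects again.

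Regard the joint state as a square-integrable function of $\psi$. Let $\mathcal V$ be the space of functions of the form

$$\sum_{\Delta}\ \prod_{(C,b)\in\Delta}\langle b|C|\psi\rangle\;|v_\Delta\rangle|\Delta\rangle ,$$

where $\Delta$ lists the contents of the nonempty cells and the algorithm's vectors $v_\Delta$ do not depend on $\psi$. The initial state lies in $\mathcal V$. The algorithm's gates and the addition preserve $\mathcal V$. At most $q$ cells are ever nonempty.

Consider one reflection. Fix a basis state of the algorithm, including its query $C$, and fix the contents of the other cells. These choices label orthogonal blocks that the reflection preserves. Within a block, a vector of $\mathcal V$ has the form

$$\pi(\psi)\Big(\alpha|\bot\rangle+\sum_ba_b\langle b|C|\psi\rangle\,|b\rangle\Big),$$

where $\pi$ is a homogeneous polynomial of degree $j\le q$.

Reweight the Haar measure by $|\pi|^2$, and put $p_b=|\langle b|C|\psi\rangle|^2$. Averaging over the phases of the amplitudes shows that $(p_b)$ is a mixture of Dirichlet distributions. Their parameters are $1+k_b$, where $k_b\ge0$ and $\sum_bk_b=j$. The Dirichlet mean and variance formulas give

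$$\mathbb E\Big[\Big|\sum_ba_bp_b-\frac{\sum_ba_b}{d+j}\Big|^2\ \Big|\ k\Big]\le\frac{\sum_b|a_b|^2(1+k_b)+j\sum_b|a_b|^2k_b}{(d+j)^2}.$$

Hence

$$\mathrm{Var}\Big(\sum_ba_bp_b\Big)\le\frac{q+1}d\sum_b|a_b|^2\,\mathbb Ep_b .$$

Split $a_b$ into a constant and a part $a_b^0$ with $\mathbb E\sum_ba_b^0p_b=0$. The reflection exchanges the constant with $\alpha$, which keeps the vector in $\mathcal V$. It changes the other part by $\pi(\psi)\big(\sum_ba^0_bp_b\big)(|\bot\rangle-C|\psi\rangle)$. So each reflection sends a unit vector of $\mathcal V$ to within $\sqrt{2(q+1)/d}$ of $\mathcal V$.

There are $2q$ reflections. The final state is therefore within $2q\sqrt{2(q+1)/d}$ of a vector in $\mathcal V$ of norm at most one.

In such a vector, once $\Delta$ and a basis state of the workspace are fixed, the output state does not depend on $\psi$. The Dirichlet mean, in a basis containing that output, bounds its expected fidelity by $(q+1)/d$. By the triangle inequality, the algorithm's expected fidelity is at most

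$$(1+2\sqrt2\,q)^2\,\frac{q+1}d\le\frac{8(q+1)^3}d.\qquad∎$$
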